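# Filter design with non-integer slopes: exact LMIs of size $n\log_2 q$, and a matching lower bound on wide bands

Claude

*Autonomous unpublished manuscript*

## Abstract

Rossignol, Scorletti and Fromion turned the design of an order $n$ filter under magnitude bounds $E\omega^K$, with integer slopes $K$, into a finite set of Linear Matrix Inequalities (LMIs). We determine how far this extends to non-integer slopes, when the squared magnitudes of the numerator and the denominator are the design variables. For $K=p/q$ in lowest terms, and on any frequency band, we construct an exact LMI of size at most $(n+|K|+\frac32)(\lceil\log_2q\rceil+4)$. The usual substitution gives a size proportional to $nq$. The construction rests on a multivariable Kalman–Yakubovich–Popov lemma with a fractional frequency weight.

Conversely, let $K=p/q$ be a non-integer with $|K|<n$. On every sufficiently wide band, including every band that reaches $0$ or $\infty$, each exact LMI has size at least $(n-\lfloor|K|\rfloor)\lceil\log_2q\rceil+1$, whatever its auxiliary variables. On the whole frequency axis, for $0<|K|<1$ and $q$ a power of two, the least size is exactly $n\log_2q+1$. For irrational $K$ with $|K|<n$, no exact LMI exists on any band.

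**Keywords** Filter design, fractional slopes, KYP lemma, Linear Matrix Inequalities, semidefinite extension complexity.

## 1 Introduction

### 1.1 Problem interest

A straight line in a Bode magnitude diagram is a power law $E\omega^K$, with a slope of $20K$ dB per decade. The method of [15] finds a filter of least order lying between such lines, with free poles and no frequency grid. It needs bounds that are rational functions of $\omega$, so its slopes are multiples of 20 dB per decade [15, eq. (3)]. A footnote there mentions filters of non-integer order, without treating them.

Other slopes occur in loop shaping and in the approximation of fractional differentiators [12]. For instance, a constant lead of $70^\circ$, as in the second example of [15], corresponds by Bode's relation to $K=7/9$. We ask which slopes admit an exact finite LMI, and how large that LMI has to be.

### 1.2 Review of some previous results

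For $K=p/q$, the substitution $x=\omega^{2/q}$ gives a polynomial inequality of degree about $nq$. Sums of squares, or the generalized Kalman–Yakubovich–Popov (KYP) lemma [10], then give an LMI of size proportional to $nq$. This is exponential in the number of digits of $K$. The sparse Positivstellensatz of Averkov and Scheiderer [1] reduces the blocks to order $O(n)$, but uses on the order of $nq$ of them. Nie and Demmel [11] handle non-polynomial shapes by approximation or sampling.

Logarithmic dependence on $q$ is known for constraints that involve no frequency variable. These include scalar powers [2] and matrix powers and geometric means [5, 9, 16]. Using the mediated sets of Reznick [14], Wang [19] showed that a weighted geometric mean of two scalars needs exactly $\lceil\log_2q\rceil$ inequalities of the special form $x_ix_j\ge x_k^2$. That lower bound does not cover general LMIs. For those, Fawzi and Safey El Din [4] proved the bound $\sqrt{\log_2\delta}$, where $\delta$ is the algebraic degree of the boundary of the polar set.

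### 1.3 Proposed approach and contributions

1. **An exact LMI of size $n\log_2q+O(n+\log q)$ for bounded $|K|$** (Theorems 3.1 and 3.2). The fractional power multiplies a squared magnitude, which has a positive semidefinite Gram matrix. On the dual side, a one-sided estimate of a single fractional moment matrix is therefore enough. The resulting KYP lemma (Lemma 3.2) also applies to multivariable systems.

2. **A lower bound with the same leading term on wide bands** (Theorem 4.1). It holds for each non-integer rational slope with $|K|<n$, and for arbitrary real or complex LMIs. Frequency scaling turns any LMI of size $m$ into a sum of squares certificate with at most $m$ monomials. The costs of the different exponent ranges then add up.

The second argument also shows that the known LMIs for the matrix geometric mean have optimal size up to a constant factor (Corollary 5.2).

### 1.4 Paper outline

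Section 2 defines the design problem and the size of a formulation. Section 3 gives the construction and Section 4 the lower bound. Section 5 contains applications. The longer proofs are in the appendices.

### 1.5 Notations

We write $X\succeq0$ for a positive semidefinite Hermitian matrix, and $\operatorname{He}X=X+X^*$. The norm is the spectral norm. We put $\varphi_d(\omega)=(1,\omega,\dots,\omega^{d-1})^T$. Fractions $p/q$ are in lowest terms, with $q\ge1$.

A *band* is a set $\Omega=[\alpha,\beta]\cap(0,\infty)$ with $0\le\alpha<\beta\le\infty$. Its *width* is $\beta/\alpha$, which is infinite if $\alpha=0$ or $\beta=\infty$. We put $1/\infty=0$.

## 2 Problem statements

### 2.1 Filter design under power law constraints

The data are an integer $n\ge1$ and finitely many constraints, each of the form
$$|F(j\omega)|\ge E\omega^K\ \text{ on }\Omega\qquad\text{or}\qquad|F(j\omega)|\le E\omega^K\ \text{ on }\Omega,$$
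with its own $E>0$, $K$ and band $\Omega$. We look for a proper, stable, minimum phase filter of order at most $n$. This means $F=N/D$, where $N$ and $D$ are real Hurwitz polynomials and $\deg N\le\deg D\le n$.

As in [15], the variables are $a(\omega)=|N(j\omega)|^2$ and $b(\omega)=|D(j\omega)|^2$. A lower bound on $|F|$ reads
$$f_{a,b}(\omega):=a(\omega)-E^2\omega^{2K}b(\omega)\ge0\qquad\forall\omega\in\Omega.\tag{1}$$
An upper bound takes the same form after exchanging $a$ and $b$ and replacing $(E,K)$ by $(1/E,-K)$. It is therefore enough to study (1).

### 2.2 Size of an exact formulation

An *LMI of size $m$* is a condition $\mathcal L(w)\succeq0$. Here $w$ ranges over a finite dimensional real affine space, and $\mathcal L$ is an affine map into the Hermitian matrices of order $m$. Linear equations thus cost nothing, and the sizes of simultaneous LMIs add up. An LMI *describes* any affine image of its feasible set.

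**Definition 2.1** Let $\mathcal S$ be a set of pairs $(a,b)$ of even real polynomials of degree at most $2n$, described by an LMI. This LMI is an *exact formulation* of (1) if:

- every pair in $\mathcal S$ satisfies (1);
- every pair that satisfies (1), with $a,b\ge0$ on $\mathbf R$, lies in the closure of $\mathcal S$.

We denote by $\sigma(n,K,\Omega)$ the least size of an exact formulation.

Rescaling $b$ shows that $\sigma$ does not depend on $E$. Gram matrices, KYP multipliers and any other auxiliary variables are allowed. Strict LMIs are covered too, since making a feasible strict LMI non-strict does not change the closure of $\mathcal S$. Our constructions will not need the closure.

## 3 Proposed approach for non-integer slopes

### 3.1 Simplified formulation

We start with a single constraint (1), with $K=p/q$.

#### Semi infinite dimensional formulation

Write
$$2K=2k-\epsilon+\theta,\qquad k\in\mathbf Z,\quad\epsilon\in\{0,1\},\quad0\le\theta<1.$$
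Then $|k-K|\le\frac12$, and the denominator of $\theta$ divides $q$. Put $k_\pm=\max(\pm k,0)$, $d=n+|k|+1$ and $\varphi=\varphi_d$. Let $M$ and $Q$ be real symmetric matrices with
$$\varphi^TM\varphi=\omega^{2k_-}a,\qquad\varphi^TQ\varphi=E^2\omega^{2k_+}b.\tag{2}$$
After multiplication by $\omega^{\epsilon+2k_-}$, condition (1) becomes
$$\varphi(\omega)^T\big(\omega^\epsilon M-\omega^\theta Q\big)\varphi(\omega)\ge0\qquad\forall\omega\in\Omega.\tag{3}$$
If $b\ge0$ on $\mathbf R$, then $b$ is a sum of squares, and we can choose $Q\succeq0$.

#### Equivalent finite dimensional formulation

For a finite set $T\subset(0,1)$, put $\bar T=T\cup\{0,1\}$. The set $T$ is *mediated* if every $t\in T$ is the midpoint of two elements $t^-<t^+$ of $\bar T$. We fix one such pair for each $t$ and call its members the *parents* of $t$.

**Lemma 3.1** (Wang [19]) *Let $\theta\in(0,1)$ be rational with denominator $q$. The least cardinality of a mediated set containing $\theta$ is $\lceil\log_2q\rceil$. If $q$ is a power of two, this is attained by a set in which $\theta$ is not a parent.*

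**Proof** The short argument is recalled in Appendix A.

The next lemma is the main tool of this section.

**Lemma 3.2** (KYP lemma with a fractional weight) *Let $\Omega$ be a band, and let $\mathcal A,\mathcal B$ be complex matrices of the same shape, with $d$ columns. Assume that there is a rational matrix $\Phi(\omega)$ with no pole in $\Omega$, whose $d$ rows are linearly independent over $\mathbf C$, and such that*
$$\operatorname{range}\Phi(\omega)=\ker(\mathcal A-\omega\mathcal B)\qquad\forall\omega\in\Omega.$$
*Let $T$ be a mediated set with $\ell\ge0$ elements, and let $\theta\in\bar T$. Let $M_0,M_1,Q$ be Hermitian of order $d$, with $Q\succeq0$. Then (i), (ii) and (iii) are equivalent.*

(i) *$\Phi(\omega)^*(M_0+\omega M_1-\omega^\theta Q)\Phi(\omega)\succeq0$ for all $\omega\in\Omega$.*

(ii) *There are a matrix $\Pi$, matrices $H_1,H_2\succeq0$ of order $d$, and matrices $G_t\succeq0$ of order $2d$ for $t\in T$, such that, identically in $\omega>0$,*
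$$\begin{aligned}&M_0+\omega M_1-\omega^\theta Q+\operatorname{He}\big(\Pi(\mathcal A-\omega\mathcal B)\big)\\&\quad=(\omega-\alpha)H_1+\Big(1-\frac\omega\beta\Big)H_2+\sum_{t\in T}\begin{bmatrix}\omega^{t^-/2}I\\ \omega^{t^+/2}I\end{bmatrix}^TG_t\begin{bmatrix}\omega^{t^-/2}I\\ \omega^{t^+/2}I\end{bmatrix}.\end{aligned}\tag{4}$$

(iii) *The same holds with the last sum replaced by $\sum_{t,u\in\bar T}\omega^{(t+u)/2}W_{tu}$, for one block matrix $W\succeq0$ of order $(\ell+2)d$.*

*The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(i) do not need $Q\succeq0$. For real data, the unknowns can be taken real.*

**Proof** Given in Appendix B.

Equating the coefficients of the powers of $\omega$ turns these identities into finitely many linear equations. Hence (ii) is an LMI of size $2(\ell+1)d$, and (iii) is an LMI of size $(\ell+4)d$.

**Theorem 3.1** *Let $K=p/q$ and let $\Omega$ be any band. Take $T=\emptyset$ if $\theta=0$, and otherwise a smallest mediated set containing $\theta$. Put*
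$$\mathcal A=[\,0\ \ I_{d-1}],\qquad\mathcal B=[\,I_{d-1}\ \ 0\,],\qquad M_\epsilon=M,\qquad M_{1-\epsilon}=0.$$
*For even polynomials $a,b$ of degree at most $2n$, with $b\ge0$ on $\mathbf R$, (i) and (ii) are equivalent.*

(i) *The constraint (1) holds.*

(ii) *Some real symmetric $M,Q$ satisfy (2) and condition (iii) of Lemma 3.2.*

*Moreover, (ii) is an exact formulation, and*
$$\sigma(n,K,\Omega)\le(n+|k|+1)\big(\lceil\log_2q\rceil+4\big),\qquad|k|\le|K|+\tfrac12.\tag{5}$$

**Proof** The kernel of $\mathcal A-\omega\mathcal B$ is spanned by $\varphi(\omega)$, so Lemma 3.2 applies with $\Phi=\varphi$. Condition (ii) implies (3), and hence (1), whatever the sign of $b$. Conversely, if $b\ge0$, choose $Q\succeq0$ in (2) and apply the lemma to (3). Finally, $\ell\le\lceil\log_2q\rceil$ by Lemma 3.1. QED

**Computation** Form (4) has a larger total size than form (iii), but its blocks have order at most $2d$. The band edges enter only through $\alpha$ and $1/\beta$. Rational band edges and a rational $E^2$ therefore give an LMI with rational coefficients.

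**Interpretation** A dual variable is a family of matrices $X_t$ that imitates the moments $\int\omega^t\Phi\Phi^*\,d\mu$. The pair $(X_0,X_1)$ determines a Gauss quadrature rule with nodes in $\Omega$. The blocks $G_t$ force $X_\theta$ to lie below the weighted geometric mean of $X_0$ and $X_1$. This mean is exactly the value that the quadrature rule assigns to $\int\omega^\theta\Phi\Phi^*\,d\mu$. Since $Q\succeq0$, the quadrature error has the favorable sign.

**Remark** For $Q=0$, Lemma 3.2 is a finite frequency KYP lemma of a known type [8, 10]. The rank one decomposition in its proof follows Rantzer [13]. The use of midpoint blocks for matrix means is taken from [5, 16], and one-sided Gauss bounds for matrix functions are classical [6]. The new point is that their combination is lossless for the weighted frequency inequality.

### 3.2 General formulation

**Theorem 3.2** *Suppose that all slopes in Section 2.1 are rational. Then (i) and (ii) are equivalent.*

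(i) *Some proper, stable, minimum phase filter of order at most $n$ meets all the constraints.*

(ii) *There are real $X_N,X_D\succeq0$ of order $n+1$ such that*
$$a=1+\varphi_{n+1}^TX_N\varphi_{n+1},\qquad b=1+\omega^{2n}+\varphi_{n+1}^TX_D\varphi_{n+1}$$
*are even and satisfy the LMI of Theorem 3.1 for each constraint, written in the form (1).*

*A filter is then obtained from the Hurwitz spectral factors of $a$ and $b$.*

**Proof** Assume (i). Multiply $N$ and $D$ by $(s+1)^{n-\deg D}$. Both $a$ and $b/(1+\omega^{2n})$ now have a positive infimum on $\mathbf R$. After multiplying $N$ and $D$ by a large constant, $a-1$ and $b-1-\omega^{2n}$ are nonnegative, so they are sums of squares. Theorem 3.1 gives the remaining conditions.

Assume (ii). The even polynomials $a$ and $b$ are positive on $\mathbf R$, and $\deg b=2n$. They have real Hurwitz spectral factors with $\deg N\le\deg D=n$. By Theorem 3.1, $N/D$ meets the constraints. QED

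**Remark** On a compact band, the strict version of (1) is obtained by writing $a-1$ in place of $a$, because the pair $(a,b)$ can be scaled.

**Remark** Filters $s^\nu N(s)/D(s)$ with a prescribed rational $\nu$ are also covered, since the factor $s^\nu$ only shifts the slopes.

## 4 Lower bound for exact formulations

**Theorem 4.1** *Let $K$ be a non-integer with $|K|<n$.*

(a) *If $K=p/q$, there is a finite $R=R(n,K)$ such that every band $\Omega$ of width at least $R$ satisfies*
$$\sigma(n,K,\Omega)\ge\big(n-\lfloor|K|\rfloor\big)\lceil\log_2q\rceil+1.\tag{6}$$

(b) *If $K$ is irrational, then (1) has no exact formulation on any band.*

**Proof** Given in Appendix C.

For bounded $|K|$, the right sides of (5) and (6) are both $n\log_2q+O(n+\log q)$. The bound (6) holds on every band that reaches $0$ or $\infty$. It also applies to every construction for compact bands whose size does not depend on the band edges. The LMIs of [10, 15] have this independence property.

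On the whole axis, the two bounds can be brought closer.

**Corollary 4.2** *Let $K=p/q$ with $0<|K|<1$, and let $\Omega=(0,\infty)$. Then*
$$n\lceil\log_2q\rceil+1\ \le\ \sigma(n,K,\Omega)\ \le\ n\big(\lceil\log_2q\rceil+2\big)+1.$$
*If $q$ is a power of two, then $\sigma(n,K,\Omega)=n\log_2q+1$.*

**Proof** Given in Appendix D.

**Interpretation** The bound (6) comes from a small family of test functions. For $0<\kappa<1$ and $i\in\mathbf Z$, put
$$g_i(\omega)=\omega^{2i}\big(1-\kappa+\kappa\omega^2-\omega^{2\kappa}\big).\tag{7}$$
These are nonnegative by the inequality of arithmetic and geometric means. For a set $J$ of integers, let $\mathcal T_J$ be the family of all functions $\omega\mapsto g_i(\tau\omega)$ with $i\in J$ and $\tau>0$.

The $g_i$ differ only by powers of $\omega$, so one might hope to certify them all with one shared block of order about $\log_2q$. The next lemma shows that this is impossible.

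**Lemma 4.3** *Let $\kappa\in(0,1)$ be rational with denominator $q$, and let $J$ consist of $r\ge1$ consecutive integers. Suppose that Hermitian matrices $X(\omega)\succeq0$ and $Y_f\succeq0$ of order $m$ satisfy*
$$f(\omega)=\operatorname{tr}\big(X(\omega)Y_f\big)\qquad\forall\omega>0,\ \forall f\in\mathcal T_J.\tag{8}$$
*Then $m\ge r\lceil\log_2q\rceil+1$.*

**Proof** Given in Appendix C.

## 5 Applications

### 5.1 A slope of 15.7 dB per decade

Here $K=157/200$, so $k=\epsilon=1$ and $\theta=57/100$. In hundredths, a mediated set is:

| $t$ | 50 | 75 | 66 | 58 | 54 | 56 | 57 |
|---|---|---|---|---|---|---|---|
| parents | 0, 100 | 50, 100 | 57, 75 | 50, 66 | 50, 58 | 54, 58 | 56, 58 |

Take $n=10$ and a compact band. The substitution $x=\omega^{1/100}$ gives a polynomial of degree 2157, whose standard sum of squares formulation has size 2158. Theorem 3.1 gives size 132, or, in form (4), seven blocks of order 24 and two of order 12. If the band is wide enough, no exact formulation has size below 81.

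### 5.2 Multivariable gain bounds with a fractional weight

**Corollary 5.1** *Let $G(s)=C(sI-A)^{-1}B+D$ have $n$ states and $n_u$ inputs. Assume that $(A,B)$ is controllable and that $A$ has no eigenvalue in $j\Omega$. Let $K=p/q$ with $|K|<\frac12$. For $\gamma\ge0$, the condition*
$$\omega^K\|G(j\omega)\|\le\gamma\qquad\forall\omega\in\Omega$$
*is equivalent to a complex LMI of size at most $(n+n_u)(\lceil\log_2q\rceil+4)$, in which $\gamma^2$ appears linearly.*

**Proof** Apply Lemma 3.2 with
$$\mathcal A=[A\ \ B],\quad\mathcal B=[jI\ \ 0],\quad\Phi=\begin{bmatrix}(j\omega I-A)^{-1}B\\ I\end{bmatrix},\quad Q=[C\ \ D]^*[C\ \ D].$$
Controllability makes the rows of $\Phi$ independent. Write $2K=\theta-\epsilon$ as in Section 3.1, and take $M_\epsilon=\operatorname{diag}(0,\gamma^2I)$ and $M_{1-\epsilon}=0$. QED

### 5.3 The matrix geometric mean

Let $A\#_\kappa B=A^{1/2}(A^{-1/2}BA^{-1/2})^\kappa A^{1/2}$, extended to semidefinite matrices by limits from above. For $\kappa=p/q\in(0,1)$ and real symmetric matrices of order $n$, the cone
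$$\mathcal G=\{(A,B,C):A,B\succeq0,\ C\preceq A\#_\kappa B\}$$
is described by LMIs of size $O(n\log q)$ [5, 16].

**Corollary 5.2** *Every LMI that describes $\mathcal G$ has size at least $n\lceil\log_2q\rceil+1$.*

**Proof** We have $\tau^{2\kappa}(A\#_\kappa B)=A\#_\kappa(\tau^2B)\preceq(1-\kappa)A+\kappa\tau^2B$. Index the rows by $0\le i<n$. The linear forms
$$\tau^{2i}\big((1-\kappa)A_{ii}+\kappa\tau^2B_{ii}-\tau^{2\kappa}C_{ii}\big)$$
therefore have infimum $0$ on $\mathcal G$. With $P=\varphi_n(\omega)\varphi_n(\omega)^T$, their value at $(P,\omega^2P,\omega^{2\kappa}P)\in\mathcal G$ is $g_i(\tau\omega)$. Lemma C.1 below gives a factorization (8), and Lemma 4.3 applies with $r=n$. QED

## 6 Conclusion

For slopes with $|K|<n$, the approach of [15] has the following reach.

1. An exact finite LMI exists precisely when the slope is rational.
2. For bounded slopes $p/q$, size $n\log_2q+O(n+\log q)$ suffices on every band.
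3. On sufficiently wide bands, the leading term cannot be improved, not even in its constant.

The threshold $R(n,K)$ comes from a compactness argument, and we have no estimate for it. The least size on a fixed narrow band remains open. The lower bound concerns formulations in the sense of Definition 2.1. It does not address other nonlinear changes of variables, or running time.

## A Proof of Lemma 3.1

We follow [19, Theorems 11 and 18]. Write $\theta=p/q$.

**Lower bound.** Let $T$ be a mediated set with $\ell$ elements that contains $\theta$. The relations $2t=t^-+t^+$ form a system $(2I-P)x=c$, where $x$ lists the elements of $T$, $P$ has entries in $\{0,1\}$, and $c$ is an integer vector.

The matrix $P/2$ is substochastic, and every path $t\to t^+\to\cdots$ leaves $T$. Its spectral radius is thus below $1$, and
$$\det(I-P/2)=\exp\Big(-\sum_{h\ge1}\frac{\operatorname{tr}\big((P/2)^h\big)}{h}\Big)\in(0,1].$$
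So $\det(2I-P)$ is an integer in $[1,2^\ell]$. By Cramer's rule, $q$ divides it.

**Construction.** Let $\ell=\lceil\log_2q\rceil$. Place masses $q-p$, $p$ and $2^\ell-q$ at $0$, $1$ and $\theta$. The total mass is $2^\ell$ and the barycenter is $\theta$. Repeat the following two operations $\ell$ times.

- If some mass is odd, then exactly two are, say $\mu\le\mu'$. Move an amount $\mu$ from each of these two points to their midpoint.
- Halve all masses, which are now even.

There are never more than three occupied points, and the barycenter does not change. At the end a single unit mass remains, so the last midpoint created is $\theta$. The midpoints form a mediated set with at most $\ell$ elements.

If $q=2^\ell$, there is no initial mass at $\theta$, and the midpoint of step $h$ has a denominator dividing $2^h$. Hence $\theta$ appears only at the last step and is not a parent. QED

## B Proof of Lemma 3.2

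**(ii) $\Rightarrow$ (iii).** Place each $G_t$ in the block rows and columns $t^-,t^+$, and let $W$ be the sum.

**(iii) $\Rightarrow$ (i).** Multiply the identity by $\Phi^*$ on the left and by $\Phi$ on the right. The term in $\Pi$ vanishes, and the right side is positive semidefinite on $\Omega$.

**(i) $\Rightarrow$ (ii).** Let $\mathcal V$ be the real space of functions $Y(\omega)=\sum_{t\in\bar T}\omega^tY_t$, with Hermitian coefficients of order $d$. Let $\mathcal C\subset\mathcal V$ be the convex cone of all right sides of (4) minus terms $\operatorname{He}(\Pi(\mathcal A-\omega\mathcal B))$. We must show that $M_0+\omega M_1-\omega^\theta Q\in\mathcal C$.

*Step 1: $\mathcal C$ is closed.* Fix a compact interval $\Delta$ of positive length in the interior of $\Omega$, and put
$$\Lambda(Y)=\int_\Delta\operatorname{tr}(\Phi^*Y\Phi)\,d\omega.$$
This functional vanishes on the terms in $\Pi$. It pairs $H_1$ and $H_2$ with integrals of $\Phi\Phi^*$ against positive weights. These integrals are positive definite, because the rows of $\Phi$ are independent.

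It pairs $G_t$ with $\int_\Delta\Psi\Psi^*\,d\omega$, where $\Psi$ stacks $\omega^{t^-/2}\Phi$ and $\omega^{t^+/2}\Phi$. The function $\omega^{(t^+-t^-)/2}$ is not rational, since its exponent lies in $(0,\frac12]$. So the rows of $\Psi$ are independent, and this integral is positive definite too.

Along a convergent sequence in $\mathcal C$, the values of $\Lambda$ are bounded, and hence so are $H_1$, $H_2$ and the $G_t$. They converge along a subsequence. The terms in $\Pi$ then converge as well, and they range over a linear subspace of $\mathcal V$. Thus $\mathcal C$ is closed.

*Step 2: the dual cone.* A functional $Y\mapsto\sum_t\operatorname{tr}(X_tY_t)$, with Hermitian $X_t$, is nonnegative on $\mathcal C$ exactly when
$$\mathcal AX_0=\mathcal BX_1,\quad X_1\succeq\alpha X_0,\quad X_0\succeq X_1/\beta,\quad\begin{bmatrix}X_{t^-}&X_t\\X_t&X_{t^+}\end{bmatrix}\succeq0\ \ (t\in T).\tag{9}$$
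By Step 1 and separation, it suffices to show that (9) implies
$$\operatorname{tr}(M_0X_0)+\operatorname{tr}(M_1X_1)-\operatorname{tr}(QX_\theta)\ge0.\tag{10}$$
Since $\alpha/\beta<1$, (9) gives $X_0,X_1\succeq0$. We may add a small positive multiple of $\Lambda$ and later let it tend to zero. So we assume that $X_0$ and $X_1$ are positive definite.

*Step 3: quadrature.* Simultaneous diagonalization gives
$$X_0=VV^*,\qquad X_1=V\Xi V^*,$$
with $V$ invertible and $\Xi=\operatorname{diag}(\xi_1,\dots,\xi_d)$ positive. By (9), each $\xi_i$ lies in $\Omega$, and $\mathcal AV=\mathcal BV\Xi$. The $i$th column $v_i$ of $V$ therefore lies in $\ker(\mathcal A-\xi_i\mathcal B)$. Condition (i) gives
$$v_i^*(M_0+\xi_iM_1-\xi_i^\theta Q)v_i\ge0.\tag{11}$$

*Step 4: $X_\theta\preceq V\Xi^\theta V^*$.* For $t\in\bar T$, put
$$Z_t=V^{-1}X_tV^{-*},\qquad c_t=\|\Xi^{-t/2}Z_t\Xi^{-t/2}\|.$$
Then $c_0=c_1=1$. For $t\in T$, a congruence applied to the last condition of (9) shows that
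$$N_t=\Xi^{-t^-/2}Z_t\Xi^{-t^+/2}\qquad\text{satisfies}\qquad\|N_t\|^2\le c_{t^-}c_{t^+}.$$
With $\delta=(t^+-t^-)/4$, we have $\Xi^{-t/2}Z_t\Xi^{-t/2}=\Xi^{-\delta}N_t\Xi^\delta$. This matrix is Hermitian and similar to $N_t$, so its norm is the spectral radius of $N_t$. Hence
$$c_t^2\le c_{t^-}c_{t^+}.$$
Suppose that $\max_tc_t>1$, and let $t$ be the largest index attaining the maximum. Then $t\in T$, $c_{t^-}\le c_t$ and $c_{t^+}<c_t$, a contradiction. So $c_\theta\le1$, which proves the claim.

Since $Q\succeq0$, Step 4 gives $\operatorname{tr}(QX_\theta)\le\sum_i\xi_i^\theta v_i^*Qv_i$. Summing (11) over $i$ now yields (10).

For real data, the real parts of a solution form a solution. QED

## C Proofs of Lemma 4.3 and Theorem 4.1

We first recall two known facts, in the form we need. The first is one direction of the factorization theorem of [7].

**Lemma C.1** *Let $\mathcal S$ be described by an LMI of size $m$. There are matrices $Y_x\succeq0$ of order $m$, for $x\in\mathcal S$, with the following property. For each linear form $\lambda$ with $\inf_{\mathcal S}\lambda=0$, some $X_\lambda\succeq0$ satisfies $\lambda(x)=\operatorname{tr}(X_\lambda Y_x)$ on $\mathcal S$.*

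**Proof** Restrict $\mathcal L$ to the affine hull of its feasible set. The kernel of $\mathcal L$ at a relative interior point of that set is contained in the kernel of every $\mathcal L(w)$. Removing this kernel leaves a strictly feasible LMI with the same feasible set.

Strong duality gives $X_\lambda\succeq0$ such that $\lambda$, as a function of $w$, equals $\operatorname{tr}(X_\lambda\mathcal L(w))$. Take $Y_x=\mathcal L(w)$ for any feasible $w$ that maps to $x$, and pad with zeros. QED

The second fact rests on a rescaling of the kind used in [3].

**Lemma C.2** *Let $(F_{xy})$ be a possibly infinite nonnegative matrix with $c_y=\sup_xF_{xy}<\infty$ for each $y$. Suppose that each finite submatrix is a limit of matrices of the form $(\operatorname{tr}X_xY_y)$, with $X_x,Y_y\succeq0$ of order $m$. Then $F$ itself has this form.*

**Proof** Consider a finite factorization, and restrict it to the range of $\sum_xX_x$. After a congruence, we may assume that the determinant on the convex hull of the $X_x$ is maximal at $I$. The first order condition gives $\operatorname{tr}X_x\le m$. Since $I$ is a convex combination of the $X_x$, the trace of $Y_y$ is at most the largest entry of column $y$.

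Passing to the limit, each finite submatrix of $F$ has a factorization with $\operatorname{tr}X_x\le m$ and $\operatorname{tr}Y_y\le c_y$. These bounds define compact sets, and Tychonoff's theorem gives a factorization of all of $F$. QED

### Proof of Lemma 4.3

Passing from an LMI to sums of squares and then to leading terms is an idea used in [17] to prove that certain sets have no LMI description. Here we keep track of the number of monomials.

*Step 1: a semialgebraic factor.* The pairs $(f,Y_f)$ span a finite dimensional space. For fixed $\omega$, the conditions (8) on $X(\omega)$ therefore follow from finitely many of them, chosen independently of $\omega$. As $\kappa$ is rational, these conditions are semialgebraic in $(\omega,X)$.

A semialgebraic family of nonempty sets has a semialgebraic selection [18, Chapter 6]. So we may assume that $X(\omega)$ is semialgebraic, and then so is $X(\omega)^{1/2}$.

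*Step 2: a basis adapted to growth.* By Puiseux expansion, a real semialgebraic function either vanishes for large $\omega$ or is asymptotic to $c\omega^\gamma$ with $c\ne0$. Hence, for each $w\in\mathbf C^m$, either $X(\omega)^{1/2}w$ vanishes for large $\omega$, or
$$X(\omega)^{1/2}w=\omega^{\gamma(w)}\big(v(w)+o(1)\big),\qquad v(w)\ne0,\quad\omega\to\infty.$$
In the first case put $\gamma(w)=-\infty$.

The sets $\{w:\gamma(w)\le c\}$, for $-\infty\le c<\infty$, form a chain of subspaces. Choose a basis $w_1,\dots,w_m$ such that each of these subspaces is spanned by basis vectors. Order it so that $\gamma_i=\gamma(w_i)$ is finite exactly for $i\le m'$, and put $v_i=v(w_i)$.

The $v_i$ that share an exponent are linearly independent. Otherwise a nonzero combination of the corresponding $w_i$ would have a smaller exponent, contrary to the choice of basis.

*Step 3: frequency scaling.* For $\tau,z>0$, define matrices of order $m'$ by
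$$X_\tau(z)_{ih}=\tau^{-\gamma_i-\gamma_h}\,w_i^*X(\tau z)w_h,\qquad X_\infty(z)_{ih}=z^{\gamma_i+\gamma_h}\,v_i^*v_h.$$
For each $z$, we have $X_\tau(z)\to X_\infty(z)$ as $\tau\to\infty$.

The matrix $\sum_{z=1}^mX_\infty(z)$ is positive definite. Indeed, a vector $u$ in its kernel satisfies $\sum_iu_iz^{\gamma_i}v_i=0$ for $z=1,\dots,m$. By Descartes' rule, a nonzero combination of at most $m$ real powers has fewer than $m$ positive zeros. So $\sum_{\gamma_i=\gamma}u_iv_i=0$ for each $\gamma$, and $u=0$ by Step 2.

Fix $f\in\mathcal T_J$. The function $f(\cdot/\tau)$ also lies in $\mathcal T_J$. Write (8) for this function at $\omega=\tau z$, in the basis
$$\tau^{-\gamma_1}w_1,\ \dots,\ \tau^{-\gamma_{m'}}w_{m'},\ w_{m'+1},\ \dots,\ w_m.$$
When $\tau z$ is large, the last $m-m'$ rows and columns of the transformed $X(\tau z)$ vanish. Hence, for each $z$ and all large $\tau$,
$$f(z)=\operatorname{tr}\big(X_\tau(z)Y_\tau\big),$$
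where $Y_\tau\succeq0$ has order $m'$ and does not depend on $z$.

Summing over $z=1,\dots,m$ shows that $Y_\tau$ stays bounded as $\tau\to\infty$. A limit point $Y\succeq0$ satisfies
$$f(z)=\sum_{i,h}(v_i^*v_h)\,Y_{hi}\,z^{\gamma_i+\gamma_h}\qquad\forall z>0.$$
The coefficient matrix is positive semidefinite by the Schur product theorem. Take its real part and merge equal exponents. With $\Gamma=\{\gamma_1,\dots,\gamma_{m'}\}$, we obtain
$$f(z)=\sum_{\gamma,\gamma'\in\Gamma}G_{\gamma\gamma'}\,z^{\gamma+\gamma'},\qquad G\succeq0\ \text{real}.\tag{12}$$
The set $\Gamma$ has at most $m$ elements and does not depend on $f$.

*Step 4: counting exponents.* Call $\gamma$ *active* in (12) if $G_{\gamma\gamma}>0$. The other rows of $G$ vanish. The diagonal terms of the smallest and largest active exponents cannot cancel. So these two exponents are half the smallest and half the largest exponent of $f$.

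Take $f=g_i$ with $i\in J$, and let $\Gamma_i\subset\Gamma$ be its active set. Then $\min\Gamma_i=i$ and $\max\Gamma_i=i+1$. We now argue as in [14].

If $\gamma\in\Gamma_i\cap(i,i+1)$, the coefficient of $z^{2\gamma}$ in $g_i$ is nonpositive, while $G_{\gamma\gamma}>0$. So $\gamma$ is the midpoint of two distinct elements of $\Gamma_i$. The same is true of $i+\kappa$, since the coefficient of $z^{2i+2\kappa}$ is negative. Therefore
$$\big((\Gamma_i-i)\cup\{\kappa\}\big)\setminus\{0,1\}$$
is a mediated set containing $\kappa$. By Lemma 3.1, $\Gamma$ has at least $\lceil\log_2q\rceil-1$ points in $(i,i+1)$.

These $r$ open intervals are disjoint, and $\Gamma$ also contains their $r+1$ endpoints. Thus
$$m\ge|\Gamma|\ge r\big(\lceil\log_2q\rceil-1\big)+r+1=r\lceil\log_2q\rceil+1.$$
QED

### Proof of Theorem 4.1

Take $E=1$. Write $K=e+\kappa$ with $e=\lfloor K\rfloor$, and put
$$J=\{i\in\mathbf Z:\ 0\le i\le n-1,\ \ 0\le i-e\le n\}.$$
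This set consists of $r=n-\lfloor|K|\rfloor\ge1$ consecutive integers. For $i\in J$, we have $g_i(\tau\omega)=f_{a,b}(\omega)$ with
$$a=(\tau\omega)^{2i}(1-\kappa+\kappa\tau^2\omega^2),\qquad b=\tau^{2i+2\kappa}\omega^{2(i-e)}.\tag{13}$$
Both polynomials are even, nonnegative and of degree at most $2n$. The pair satisfies (1) on every band.

**(a)** Put $m=r\lceil\log_2q\rceil$. If the assertion fails, there are bands of arbitrarily large, possibly infinite, width that have an exact formulation of size at most $m$.

Take finitely many frequencies $\omega_x>0$ and finitely many functions $f_y\in\mathcal T_J$. Choose one of these bands $\Omega$ and a $\tau>0$ such that all $\tau\omega_x$ lie in $\Omega$. Let $\mathcal S$ be the set described by its formulation.

The linear forms $(a,b)\mapsto f_{a,b}(\tau\omega_x)$ are nonnegative on $\mathcal S$. Their infimum is zero, because $(0,0)$ lies in the closure of $\mathcal S$. By (13), each $f_y(\cdot/\tau)$ also comes from a pair in this closure. Lemma C.1 then shows that the matrix $(f_y(\omega_x))$ is a limit of matrices with a factorization of order $m$.

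Let $\rho(\omega)=(1+\omega^2)\sum_{i\in J}\omega^{2i}$. For each $f\in\mathcal T_J$, the ratio $f/\rho$ is bounded on $(0,\infty)$. Apply Lemma C.2 to the matrix $(f(\omega)/\rho(\omega))$, and multiply the row factors by $\rho(\omega)$. This gives a factorization (8) of order $m$, which contradicts Lemma 4.3.

**(b)** Suppose that an exact formulation exists. The closure of $\mathcal S$ is semialgebraic. Among nonnegative pairs, it contains exactly those that satisfy (1). Restricting to $a=\omega^{2i}(u+v\omega^2)$ and $b=\omega^{2(i-e)}$, for one $i\in J$, shows that
$$\mathcal P=\{(u,v)\in[0,\infty)^2:\ u+v\omega^2\ge\omega^{2\kappa}\ \ \forall\omega\in\Omega\}$$
is semialgebraic.

For $v=\kappa\omega^{2\kappa-2}$ with $\omega\in\Omega$, the tangent to the concave function $x^\kappa$ at $x=\omega^2$ gives
$$\min\{u:(u,v)\in\mathcal P\}=(1-\kappa)(v/\kappa)^{\eta},\qquad\eta=\frac{\kappa}{\kappa-1}.$$
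So $v^\eta$ is semialgebraic on an interval, and satisfies a nontrivial polynomial relation with $v$. But $\eta$ is irrational, so the functions $v^{h+h'\eta}$, with $h,h'$ nonnegative integers, are linearly independent. This is a contradiction. QED

## D Proof of Corollary 4.2

The lower bound is (6). For the upper bounds, take $E=1$. Replacing $\omega$ by $1/\omega$ and reversing the coefficients of $a$ and $b$ exchanges $K$ and $-K$. So we may assume $0<K<1$, and then $k_-=0$.

Let $a,b\ge0$ satisfy (1) on $(0,\infty)$. The coefficient of $\omega^{2n}$ in $b$ must vanish, since otherwise $f_{a,b}$ would be negative for large $\omega$. All exponents of $f_{a,b}$ thus lie in $[0,2n]$.

Choose $Q\succeq0$ in (2), and use (4) with $\alpha=0$ and $\beta=\infty$. Multiply it by $\varphi^T$ and $\varphi$, and divide by $\omega^\epsilon$. This writes $f_{a,b}$ in the form (12), with exponents in
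$$\mathbf Z+\{(t-\epsilon)/2:\ t\in U\},$$
where $U\subset\bar T$ consists of $0$, $1$ and all parents.

By the observation opening Step 4 of the proof of Lemma 4.3, only exponents in $[0,n]$ can be active. The class $t=\epsilon$ has $n+1$ exponents there, and each other class has $n$. Let $\Gamma$ be the set of all these exponents. Condition (12) for $f_{a,b}$ is then an exact formulation, of size at most $n|U|+1$.

In general, $|U|\le\lceil\log_2q\rceil+2$, which gives the stated upper bound.

If $q=2^h$ with $h\ge2$, then $\theta$ has denominator $2^{h-1}$. By Lemma 3.1 we can take $|T|=h-1$ with $\theta\notin U$. So $|U|\le h$, and the size is at most $nh+1$.

If $q=2$, then $f_{a,b}=a-\omega b$ is a polynomial of degree at most $2n$ that is nonnegative on all of $\mathbf R$. It has a positive semidefinite Gram matrix of order $n+1$, and this gives an exact formulation of that size. QED
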